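# Conformal Prediction for Hidden Markov Models over Long Horizons with Exact Validity and Optimal Size via Exponential Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nettasinghe et al. (2023) constructed valid prediction sets for the next $h$ states of an unknown Hidden Markov Model (HMM) from one labelled trajectory of length $T$. Their theorem does not bound the size of these sets, which we show can be exponentially larger than necessary. We give a conformal predictor with coverage exactly $1-\alpha$ under the same assumption. At every HMM with positive parameters, and for all horizons up to a constant fraction of $T$, its expected size is within a constant factor of that of the best valid predictor, even one designed for that HMM. We also determine this optimum up to a constant factor. It exceeds the size attainable with known parameters by the factor $\exp\{\sigma^2h^2/(2T)+O(1+h^3/T^2)\}$, where $\sigma^2$ is explicit and almost always positive. Thus validity starts to cost more than a constant factor at horizons of order $\sqrt T$.

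## 1. Introduction

This paper strengthens the main theorem of Nettasinghe et al. (2023) from a guarantee of coverage to a guarantee of exact coverage with optimal size. We study the following problem.

**Problem of finding the smallest valid prediction set for an unknown HMM:** An HMM has states $X_t\in\mathcal X=\{1,\dots,n\}$, with $n\ge2$, and observations $Y_t\in\mathcal Y=\{1,\dots,m\}$. Its transition matrix $P$, observation matrix $B$ and initial distribution are unknown. We see $Z_t=(X_t,Y_t)$ for $t\le T$, followed by $Y_{T+1},\dots,Y_{T+h}$. Fix $\alpha\in(0,1)$. A possibly randomized set $\mathcal C\subseteq\mathcal X^h$ computed from these data is *valid* if

$$\mathbb P\{(X_{T+1},\dots,X_{T+h})\in\mathcal C\}\ge1-\alpha \tag{1}$$

for all parameter values. How small can $\mathbb E|\mathcal C|$ be at a given HMM, and can a single predictor attain this minimum at all HMMs?

**Available solutions and what they leave open:** Nettasinghe et al. (2023) permute blocks of the trajectory. Whenever $(Z_t)$ is a mixture of Markov chains, their theorem places the coverage between $1-\alpha$ and $1-\alpha+1/|\tilde\Pi|$, where $\tilde\Pi$ is the permutation group. The proof of the upper bound takes the scores to be distinct. Size is assessed numerically, for $h\le3$. Information theory describes the smallest sets for large $h$ when the parameters are known. To our knowledge, the optimum under (1) has not been determined for growing horizons.

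**Main contributions:** Theorem 3.2 gives a predictor that is exactly valid for all $T$ and $h$. At each HMM with positive parameters, its expected size is optimal up to a constant factor among all valid predictors, for $h\le cT$. The constants depend on the HMM and on $\alpha$, but not on $T$ or $h$. The key step is to score candidates with a deliberately shifted parameter estimate. Corollary 3.3 gives the unavoidable cost of not knowing the parameters. Proposition 4.1 shows that the gain over the earlier algorithm can be exponential in $h$.

**Motivation:** Sets of paths grow exponentially with their length, so a small inefficiency per step produces a very large set. Anyone decoding a long stretch of sensor readings needs to know which score avoids this, and how much labelled data the horizon requires.

## 2. Preliminaries and Related Work

We first review work on validity and then work on size.

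### 2.1. Conformal Prediction for Markovian Data

A mixture of Markov chains assigns equal probability to sequences with the same first state and transition counts (Diaconis & Freedman, 1980). The block permutations of Nettasinghe et al. (2023) preserve these quantities. Conditioning on them directly gives the Markov compression model of Vovk et al. (2005) and the exact tests of Besag & Mondal (2013). Random tie-breaking makes the coverage equal to $1-\alpha$ (Vovk et al., 2005). Our validity argument is this known one. The new results concern the score and the size.

Basarkar et al. (2026) apply randomized block permutations to Markov forecasting. Their experiments with $h\le6$ mostly give larger sets than a likelihood-based method with no finite-sample guarantee. In another direction, Oliveira et al. (2024), Zheng & Proutiere (2024) and Barber & Pananjady (2025) bound the coverage lost by split conformal prediction under mixing conditions. Our coverage guarantee needs no such condition.

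### 2.2. The Size of Prediction Sets

With known parameters, the smallest set thresholds the posterior probability (Sadinle et al., 2019). Its logarithmic size has an entropy term of order $h$ and a variance term of order $\sqrt h$. Such expansions go back to Strassen (1962); see Kontoyiannis & Verdú (2014) for Markov sources and Gavalakis & Kontoyiannis (2021) for side information. Behboodi et al. (2025) obtain lower bounds of this form for joint conformal prediction of independent examples. In our setting, Corollary 3.3 shows that the known-parameter value generally cannot be reached when $h\gg\sqrt T$.

In universal source coding, not knowing the parameters adds only $O(\log h)$ to the code length (Kosut & Sankar, 2017). A code only has to order the paths. A valid predictor must also decide where to cut the list, which turns out to cost much more.

Hoff (2023) optimizes expected size averaged over a prior, and Tibshirani et al. (2026) develop the link between conformal efficiency and hypothesis testing. We obtain optimality separately at each parameter value. Our lower bound uses the testing argument familiar from Polyanskiy et al. (2010), with a least favourable alternative identified below.

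## 3. Optimal Prediction Sets for Hidden Markov Models

This section introduces a parametrization, the algorithm and its guarantees.

### 3.1. Count Classes and an Exponential Family

We treat two models together. The *HMM model* is that of Section 1. The *pair model* consists of all Markov chains on $\mathcal Z=\mathcal X\times\mathcal Y$; its mixtures are the processes allowed by the theorem of Nettasinghe et al. (2023). Fix either model. Validity and all quantities below refer to that model. Put

$$N=T+h-1,\qquad \gamma=h/N,\qquad \zeta=\Phi^{-1}(1-\alpha),$$

where $\Phi$ is the standard normal distribution function.

Let $z_*=(n,m)$. For $z=(x,y)$ and $z'=(x',y')$, define $\kappa(z,z')\in\{0,1\}^d$ as follows.

- In the HMM model, it lists the indicators of $(x,x')=(i,j)$ for $j\ne n$, and of $(x',y')=(i,j)$ for $j\ne m$.
- In the pair model, it lists the indicators of $(z,z')=(a,b)$ for $b\ne z_*$.

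Let $K=\sum_{t=1}^N\kappa(Z_t,Z_{t+1})$. The *class* $S$ of a sequence consists of all sequences with the same $Z_1$, $Z_{T+h}$ and $K$. The following fact is well known.

**Lemma 3.1.** *Under any mixture of members of the model, the sequence is conditionally uniform on its class.*

Indeed, there are $N$ transitions, and arrivals balance departures except at the two endpoints. Hence the class determines the omitted counts, and therefore the likelihood.

For $u\in\mathbb R^d$, let $A_u(z,z')=e^{\langle u,\kappa(z,z')\rangle}$. Write $e^{\psi(u)}$ for its Perron root and $r_u$ for its right Perron vector, and set

$$Q_u(z,z')=e^{-\psi(u)}A_u(z,z')\,r_u(z')/r_u(z). \tag{2}$$

This is the usual exponential family of transition matrices (Hayashi & Watanabe, 2016). It parametrizes exactly the members of the model with positive entries (Lemma A.1). Let $\mathbb P_u$ be the corresponding law, with an arbitrary fixed initial distribution (of $X_1$ in the HMM model and of $Z_1$ in the pair model). The Fisher information and relative entropy rate are

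$$I(u)=\nabla^2\psi(u),\qquad D(u\|\theta)=\psi(\theta)-\psi(u)+\langle u-\theta,\nabla\psi(u)\rangle.$$

Our score is the negative log posterior of the whole test path under $Q_\vartheta$:

$$\iota_\vartheta=-\log\mathbb P_\vartheta(X_{T+1},\dots,X_{T+h}\mid Z_T,Y_{T+1},\dots,Y_{T+h}).$$

Appendix A shows that the limits

$$\mu(u,\vartheta)=\lim_{h\to\infty}h^{-1}\mathbb E_u\iota_\vartheta,\qquad v(u,\vartheta)=\lim_{h\to\infty}h^{-1}\operatorname{Var}_u\iota_\vartheta$$

exist and are real analytic. Define

$$R(u,\vartheta)=I(u)^{-1}\nabla_u\mu(u,\vartheta),\qquad v_\gamma(u,\vartheta)=v(u,\vartheta)-\gamma R(u,\vartheta)^\top I(u)R(u,\vartheta).$$

Finally, $H(\theta)=\mu(\theta,\theta)$ is the entropy rate of the states given the observations, and $V(\theta)=v(\theta,\theta)$ is the corresponding variance rate.

### 3.2. Conformal Prediction with a Shifted Estimate

**Algorithm 1**

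**Input:** the calibration sequence, the test observations and $\alpha$.

For each candidate $x\in\mathcal X^h$:

- **Step 1.** Complete the data with $x$. Call the resulting sequence $z^{(0)}$ and its class $S$.
- **Step 2.** Solve $\nabla\psi(u)=K/N$. If there is no solution, put $u=0$.
- **Step 3.** Let $\vartheta$ be the solution nearest to $u$ of
$$\vartheta=u-\gamma R(u,\vartheta), \tag{3}$$
with a fixed rule for ties. If there is no solution, put $\vartheta=u$.
- **Step 4.** Draw $z^{(1)},\dots,z^{(N)}$ independently and uniformly from $S$. Compute $s_j=\iota_\vartheta(z^{(j)})$ for $0\le j\le N$.
- **Step 5.** With an independent $U$ uniform on $[0,1]$, compute
$$\hat q(x)=\frac{\#\{j:s_j>s_0\}+U\,\#\{j:s_j=s_0\}}{N+1}.$$

**Return** $\mathcal C_{1-\alpha}=\{x:\hat q(x)>\alpha\}$.

### 3.3. Theoretical Analysis of Algorithm 1

Let $\mathrm{OPT}(\theta)$ be the infimum of $\mathbb E_\theta|\mathcal C|$ over all valid predictors. These may depend on $\theta$ and need not be conformal. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

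**Theorem 3.2 (exact validity and optimal size).**

*(i) For all $T,h\ge1$ and every mixture of members of the model,*

$$\mathbb P\{(X_{T+1},\dots,X_{T+h})\in\mathcal C_{1-\alpha}\}=1-\alpha.$$

*(ii) For every $\theta\in\mathbb R^d$ there are $c,C>0$ such that, whenever $1\le h\le cT$,*

$$\mathrm{OPT}(\theta)\le\mathbb E_\theta|\mathcal C_{1-\alpha}|\le C\,\mathrm{OPT}(\theta).$$

*(iii) In the same range, $u\mapsto h\mu(u,\theta)-ND(u\|\theta)$ has a unique maximizer $u^*$. If $V(\theta)>0$, then*

$$\mathrm{OPT}(\theta)\asymp\frac1{\sqrt h}\exp\Big\{h\mu(u^*,\theta)-ND(u^*\|\theta)+\zeta\sqrt{h\,v_\gamma(u^*,\theta)}\Big\}. \tag{4}$$

*If $V(\theta)=0$, then $\mathrm{OPT}(\theta)\asymp n^h$. All constants depend only on the model, $\theta$ and $\alpha$.*

The proof is in Appendix B, and its idea is as follows. A valid predictor must also cover under $\mathbb P_u$. Sequences typical of $u$ have probability about $e^{-ND(u\|\theta)}$ under $\theta$, and they enter the expected size with weight about $e^{h\mu(u,\theta)}$. The most costly alternative is therefore $u^*$.

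Two facts allow Algorithm 1 to match this lower bound. First, its expected size is dominated by classes whose estimate is near $u^*$, and Step 3 maps $u^*$ back to $\theta$. These classes are thus scored with nearly the true posterior. Second, conditioning on the class reduces the variance rate of the score from $v$ to $v_\gamma$. At $u^*$, this is exactly the variance rate that appears in the lower bound.

Next, let $\mathrm{ORC}(\theta)$ be the smallest expected size when (1) is required only under $\mathbb P_\theta$. This is the size attained by an oracle that knows $\theta$. Put

$$\sigma^2(\theta)=\nabla H(\theta)^\top I(\theta)^{-1}\nabla H(\theta).$$

**Corollary 3.3 (the price of validity).** *For every $\theta$, sufficiently small $c>0$ and $1\le h\le cT$,*

$$\log\frac{\mathrm{OPT}(\theta)}{\mathrm{ORC}(\theta)}=\frac{\sigma^2(\theta)h^2}{2T}+O\Big(1+\frac{h^3}{T^2}\Big).$$

*Moreover, $\sigma^2(\theta)>0$ for almost every $\theta$. For such $\theta$, within this range, valid predictors can stay within a bounded factor of the oracle if and only if $h=O(\sqrt T)$.*

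### 3.4. Practical Considerations and an Alternative Implementation

**Using relative frequencies:** For shorter horizons, Steps 2 and 3 can be replaced by the usual count estimates. In the HMM model, these are the estimates $\hat P,\hat B$ used by Nettasinghe et al. (2023). Unvisited rows are taken to be uniform.

**Corollary 3.4.** *With this replacement, Theorem 3.2(i) still holds, and for $h\le cT$,*

$$\mathbb E_\theta|\mathcal C_{1-\alpha}|\le Ce^{Ch^3/T^2}\,\mathrm{OPT}(\theta).$$

*In particular, this version is optimal up to a constant factor when $h=O(T^{2/3})$.*

**Computational cost:** A uniform sequence with given first state and transition counts can be drawn in expected polynomial time (Kandel et al., 1996). In the HMM model, one then shuffles the observations at times $t\ge2$ among the visits to each state. Each score requires one forward pass, costing $O(hn^2)$ operations. The version in Corollary 3.4 therefore decides membership in expected polynomial time. Listing a valid set takes exponential expected time by Theorem 3.2(iii).

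## 4. Analytical Examples

We take $m=1$ in this section, so the task is to forecast a Markov chain.

**A closed form for the optimum:** Here $\mu(u,\theta)=\psi(\theta)-\langle\theta,\nabla\psi(u)\rangle$, so $R(u,\theta)=-\theta$. With $\beta=1-\gamma=(T-1)/N$, we get $u^*=\beta\theta$, and Step 3 becomes $\vartheta=u/\beta$. The leading exponent in (4) is

$$N\{\psi(\beta\theta)-\beta\psi(\theta)\}=hH_\beta,\qquad H_\beta=\frac{\log\rho\big((P_{ij}^\beta)_{i,j}\big)}{1-\beta},$$

where $\rho$ denotes the spectral radius. Validity thus replaces the Shannon entropy rate by the Rényi entropy rate whose order is the labelled fraction of the transitions. Rényi entropy arises through a similar tilting in guessing problems (Arikan, 1996).

**Comparison with block permutations:** The score of Nettasinghe et al. (2023) is one minus the average filtering probability of the candidate states. Over long horizons, it can miss the dependence between those states. Write $\mathsf h(p)$ for binary entropy.

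**Proposition 4.1.** *Let $n=2$, and let $P$ be positive with distinct rows and stationary distribution $(p,1-p)$, where $p>1/2$. Let $h\to\infty$ with $h=o(T)$. The algorithm of Nettasinghe et al. (2023), run with all block permutations, has expected size at least $e^{h\mathsf h(p)-o(h)}$. Algorithm 1 has expected size $e^{hH+o(h)}$, and $H<\mathsf h(p)$.*

**The range of horizons:** The constant $c$ in Theorem 3.2 must depend on $\theta$. Take $n=3$ and $X_1=1$, and let every row of $P$ be $(1-2\varepsilon,\varepsilon,\varepsilon)$. The sequences consisting of $T$ ones followed by $h$ symbols from $\{2,3\}$ form a union of classes. Algorithm 1 has coverage $1-\alpha$ on each class, so its expected size is at least $(1-\alpha)(1-2\varepsilon)^{T-1}2^h$. For a fixed ratio $h/T$ and small $\varepsilon$, this is exponentially larger than the right side of (4).

## 5. Discussion and Conclusion

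A single exactly valid conformal predictor attains, up to a constant factor, the smallest expected size of any valid predictor at every positive HMM. For almost every such HMM, staying within a constant factor of the oracle requires a labelled sequence whose length is quadratic in the horizon.

The coverage guarantee needs no positivity, stationarity or mixing. The size guarantee assumes positive parameters and $h\le cT$, and its constants are not explicit. Parameters with zero entries, longer horizons and the best constant factor remain open.

## Appendix A. The Distribution of the Score

Constants $c,C>0$ may change from line to line and never depend on $T$, $h$ or the class. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

Lemmas A.2–A.4 are versions of standard tools: the complex contraction argument of Han & Marcus (2006), the spectral method (Guivarc'h & Hardy, 1988) and the quasi-power theorem (Hwang, 1998). We prove them with the uniformity needed here.

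**Lemma A.1.** *The map $u\mapsto Q_u$ is a bijection onto the positive transition matrices of the model, and $I(u)$ is positive definite. For $\tau\in[-\pi,\pi]^d\setminus\{0\}$, we have $\rho(A_{u+i\tau})<e^{\psi(u)}$.*

*Proof.* In both models, $\kappa(z,z_*)=0$ and the vectors $\kappa(z,z')$ generate $\mathbb Z^d$. The inverse of (2) is

$$A_u(z,z')=\frac{Q(z,z')Q(z',z_*)}{Q(z,z_*)Q(z_*,z_*)}.$$

For an HMM, the right side is $B_{x'y'}/B_{x'm}$ times a function of $(x,x')$ that equals one when $x'=n$. It therefore has the required form.

The quantity $\tau^\top I(u)\tau$ is the asymptotic variance of $\langle\tau,K\rangle$. For a positive chain, it vanishes only if $\langle\tau,\kappa(z,z')\rangle=a+b(z)-b(z')$ for a constant $a$ and a function $b$. Taking $z'=z_*$ shows that $a=0$ and $b$ is constant. Hence $\tau=0$.

By Wielandt's theorem, $\rho(A_{u+i\tau})\le\rho(A_u)$, with equality only if the same identity holds modulo $2\pi$. The same argument then gives $\tau\in2\pi\mathbb Z^d$. ∎

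Fix $\delta\in(0,1)$. Let $\mathcal B$ be the Banach algebra of complex functions on nonempty finite words over $\mathcal Z$ with finite norm

$$\|f\|=\sup_\omega|f(\omega)|+\sup_{\omega,\omega'}\delta^{-j(\omega,\omega')}|f(\omega)-f(\omega')|,$$

where $j(\omega,\omega')$ is the length of the longest common suffix. Write $F_f=\sum_{k=1}^hf(z_T,\dots,z_{T+k})$.

**Lemma A.2.** *For every $\theta$ there are $\delta$ and a holomorphic map $\vartheta\mapsto f_\vartheta\in\mathcal B$ near $\theta$ such that $\iota_\vartheta=F_{f_\vartheta}$ for real $\vartheta$.*

*Proof.* For a word $(z_0,\dots,z_k)$, let $M_t(x,x')=Q_\vartheta((x,y_{t-1}),(x',y_t))$. The filter starts at the point mass $\nu_0$ on $x_0$ and satisfies $\nu_t=\nu_{t-1}M_t/(\nu_{t-1}M_t\mathbf1)$. Put $f_\vartheta=0$ on one-letter words, and otherwise put

$$f_\vartheta(z_0,\dots,z_k)=\log(\nu_{k-1}M_k\mathbf1)-\log M_k(x_{k-1},x_k).$$

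Bayes' formula gives $\iota_\vartheta=F_{f_\vartheta}$.

Use the coordinates $\xi=\log\nu$ modulo constant vectors, with norm $\max_{x,x'}|\xi_x-\xi_{x'}|$. At $\vartheta=\theta$, all real filter updates, including the first, take values in a fixed compact ball $\mathcal K$. On $\mathcal K$, the Jacobian of each update is a stochastic matrix with entries bounded below. It is therefore a strict contraction in this norm, also on complex vectors.

By continuity, the updates are holomorphic and $\delta$-Lipschitz, for some $\delta<1$, on a complex $\varepsilon$-neighbourhood of $\mathcal K$, for all complex $\vartheta$ near $\theta$. Restrict $\vartheta$ further so that the first update and the images of points of $\mathcal K$ move by less than $(1-\delta)\varepsilon$. Then the filters stay in this neighbourhood for all $t\ge1$.

If two words share their last $j\ge3$ letters, the filters entering $f_\vartheta$ share their last $j-3$ updates. Hence $\|f_\vartheta\|\le C$. Each value $f_\vartheta(\omega)$ is holomorphic in $\vartheta$, so Cauchy's formula gives a power series converging in $\mathcal B$. ∎

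Define

$$G^{ab}(w,f)=\sum_{z:\ z_1=a,\ z_{T+h}=b}\exp\{\langle w,K(z)\rangle+F_f(z)\}.$$

**Lemma A.3.** *For any $\theta$ and $\delta$, there is a holomorphic function $\ell$ near $(\theta,0)\in\mathbb C^d\times\mathcal B$, with $\ell(w,0)=0$, such that*

$$G^{ab}(w,f)=c^{ab}_{T,h}(w,f)\exp\{N\psi(w)+h\ell(w,f)\}. \tag{5}$$

*On a neighbourhood independent of $T$ and $h$, the factors $c^{ab}_{T,h}$ are holomorphic, have modulus $\asymp1$, and have argument in $[-\pi/4,\pi/4]$.*

*Proof.* For a word $\omega$ ending in $z$, let

$$\mathcal L_{w,f}\chi(\omega)=\sum_{z'}A_w(z,z')e^{f(\omega z')}\chi(\omega z').$$

This is a holomorphic family of bounded operators on $\mathcal B$. At $(\theta,0)$ it is conjugate to $e^{\psi(\theta)}\mathcal Q$, where $\mathcal Q$ is the Markov operator that appends a letter according to $Q_\theta$.

If $j(\omega,\omega')\ge1$, then $|\mathcal Q^k\chi(\omega)-\mathcal Q^k\chi(\omega')|\le\delta^{j(\omega,\omega')+k}\|\chi\|$. For arbitrary words, the two continuations can be coupled to meet by time $k/2$, except with exponentially small probability. Thus $\mathcal Q^k$ converges exponentially in operator norm to a projection onto the constants.

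A simple isolated eigenvalue and its projection depend holomorphically on the operator, and the spectral gap persists under small perturbations (Kato, 1966, Chapters IV and VII). So there is a holomorphic $p(w,f)$, with $p(w,0)=\psi(w)$, such that $e^{-kp}\mathcal L^k$ is uniformly bounded near $(\theta,0)$.

Let $\mathbf1_b$ indicate that a word ends in $b$. The functions $e^{-kp}\mathcal L^k\mathbf1_b(a)$ are holomorphic and uniformly bounded, hence equicontinuous. For $k\ge1$, their value at $(\theta,0)$ is $Q_\theta^k(a,b)r_\theta(a)/r_\theta(b)\ge c$. On a smaller neighbourhood, they therefore have modulus $\asymp1$ and argument at most $\pi/8$ in absolute value. Finally,

$$G^{ab}(w,f)=\sum_{a'}\mathcal L_{w,0}^{T-1}\mathbf1_{a'}(a)\;\mathcal L_{w,f}^h\mathbf1_b(a').$$

This gives (5) with $\ell=p-\psi$. ∎

By (2) and (5), $\log\mathbb E_ue^{s\iota_\vartheta}=h\ell(u,sf_\vartheta)+O(1)$ for small complex $s$. Cauchy's estimates show that the limits $\mu$ and $v$ exist and that

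$$\ell(u,sf_\vartheta)=s\mu(u,\vartheta)+\tfrac12s^2v(u,\vartheta)+O(|s|^3). \tag{6}$$

Lemmas A.2 and A.3 may be applied at different base points, so $\mu$ and $v$ are analytic on all of $\mathbb R^d\times\mathbb R^d$.

**Lemma A.4.** *Let $W$ be a real random variable with finitely many values. Suppose that $|\mathbb Ee^{sW}|\asymp|e^{h\lambda(s)}|$ on a fixed complex disc about zero, where $\lambda$ is holomorphic and real on the real axis, $|\lambda|\le C$, $\lambda(0)=0$ and $\lambda''(0)\ge c$. Then*

$$\sup_t\left|\mathbb P\Big\{W\le h\lambda'(0)+t\sqrt{h\lambda''(0)}\Big\}-\Phi(t)\right|\le\frac C{\sqrt h},\qquad \sup_q\mathbb Ee^{-|W-q|}\le\frac C{\sqrt h}.$$

*Proof.* The holomorphic function $\log\mathbb Ee^{sW}-h\lambda(s)$ vanishes at zero and has bounded real part. By the Borel–Carathéodory inequality, it is $O(|s|)$ on a smaller disc. Hence the standardized variable has characteristic function

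$$\exp\{-t^2/2+O((|t|+|t|^3)/\sqrt h)\},\qquad |t|\le c\sqrt h.$$

For small $c$, this differs from $e^{-t^2/2}$ by at most $C(|t|+|t|^3)e^{-t^2/4}/\sqrt h$. Esseen's smoothing inequality gives the first bound. Every unit interval then has probability at most $C/\sqrt h$, and summing over unit intervals gives the second. ∎

The next lemma describes the score within a class. Here $\mathbb E[\,\cdot\mid S]$ is the uniform average over $S$.

**Lemma A.5.** *There is a bounded holomorphic function $g(u,f,\gamma)$ near $(\theta,0,0)$ with the following properties. If $S$ is a class with $K=N\nabla\psi(u)$, and $|u-\theta|$, $\|f\|$ and $\gamma$ are sufficiently small, then*

$$\big|\mathbb E[e^{F_f}\mid S]\big|\asymp\big|e^{hg(u,f,\gamma)}\big|,\qquad \mathbb P_\theta(S)\le CN^{-d/2}e^{-ND(u\|\theta)}. \tag{7}$$

*Moreover, for $\vartheta$ near $\theta$,*

$$g(u,sf_\vartheta,\gamma)=s\mu(u,\vartheta)+\tfrac12s^2v_\gamma(u,\vartheta)+O(|s|^3). \tag{8}$$

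*Proof.* Put $\Lambda(w)=\psi(w)-\langle w,\nabla\psi(u)\rangle+\gamma\ell(w,f)$. Since $I(\theta)$ is invertible, the implicit function theorem gives a critical point $w_*$ that is holomorphic in $(u,f,\gamma)$. It equals $u$ when $f=0$ or $\gamma=0$. If $S$ has endpoints $a,b$, Fourier inversion gives

$$\sum_{z\in S}e^{F_f(z)}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{-\langle w_*+i\tau,K\rangle}G^{ab}(w_*+i\tau,f)\,d\tau.$$

Fix a small $\tau_0>0$. For $|\tau|\le\tau_0$, the integrand is $c^{ab}_{T,h}(w_*+i\tau,f)e^{N\Lambda(w_*+i\tau)}$, and the Hessian $\Lambda''$ is close to $I(\theta)$. Consequently,

$$\left|e^{N[\Lambda(w_*+i\tau)-\Lambda(w_*)]}-e^{-N\tau^\top\Lambda''(w_*)\tau/2}\right|\le CN|\tau|^3e^{-cN|\tau|^2}.$$

The factor $c^{ab}_{T,h}$ is uniformly Lipschitz. This part of the integral therefore contributes

$$(2\pi N)^{-d/2}e^{N\Lambda(w_*)}\left\{c^{ab}_{T,h}(w_*,f)\det\Lambda''(w_*)^{-1/2}+O(N^{-1/2})\right\}.$$

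For $|\tau|\ge\tau_0$, Lemma A.1 and compactness give $\|A_{w+i\tau}^{T-1}\|\le Ce^{(T-1)(\psi(\theta)-c_1)}$ for all $w$ near $\theta$, with $c_1>0$ fixed. The last $h$ steps contribute a factor of at most $e^{Ch}$. Relative to $|e^{N\Lambda(w_*)}|$, this part is thus at most

$$C\exp\{N(-c_1+|\psi(w_*)-\psi(\theta)|+C\gamma)\}\le Ce^{-c_1N/2},$$

after shrinking the neighbourhood. Since $N\ge1/\gamma$ is large, we conclude that

$$\Big|\sum_{z\in S}e^{F_f(z)}\Big|\asymp N^{-d/2}\big|e^{N\Lambda(w_*)}\big|. \tag{9}$$

Taking $f=0$ gives $|S|\asymp N^{-d/2}e^{N\psi(u)-\langle u,K\rangle}$. Each member of $S$ has $\mathbb P_\theta$-probability at most $Ce^{\langle\theta,K\rangle-N\psi(\theta)}$, which proves the second part of (7). Dividing (9) by $|S|$ proves the first part, with

$$g=\gamma^{-1}\{\Lambda(w_*)-\psi(u)+\langle u,\nabla\psi(u)\rangle\}.$$

The expression in braces vanishes at $\gamma=0$, so $g$ is holomorphic there too.

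Now take $f=sf_\vartheta$. Since $w_*$ is critical, $\partial_sg$ equals $\partial_s\ell(w,sf_\vartheta)$ evaluated at $w=w_*$. Differentiating the critical point equation at $s=0$ gives $\partial_sw_*=-\gamma R(u,\vartheta)$. By (6), the first two derivatives of $g$ at $s=0$ are $\mu$ and $v-\gamma\langle R,\nabla_u\mu\rangle=v_\gamma$. ∎

## Appendix B. Proof of Theorem 3.2

**Exact validity.** Consider the true candidate and condition on its class. The parameter $\vartheta$ is then fixed, and $z^{(0)},\dots,z^{(N)}$ are independent and uniform by Lemma 3.1. The randomized rank $\hat q$ is therefore uniform on $[0,1]$. This proves (i).

**An identity for the size.** Fix $\theta$. For any predictor, let $\phi(z)$ be the probability that it includes the test path of $z$ when given the rest of $z$. Its coverage under $\mathbb P_u$ is $\mathbb E_u\phi$. Every test path has positive posterior probability $e^{-\iota_\theta}$, so

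$$\mathbb E_\theta|\mathcal C|=\mathbb E_\theta[\phi\,e^{\iota_\theta}]. \tag{10}$$

Changing one test state changes the probability of a sequence by a bounded factor. Hence each test state, given the earlier states and all observations, has conditional probability in $[c,1-c]$. It follows that $ch\le\iota_\theta\le Ch$, and in particular $H(\theta)>0$.

**The least favourable parameter.** Put $\Psi(u)=\gamma\mu(u,\theta)-D(u\|\theta)$. Choose a small ball $\mathcal U$ about $\theta$, and then require $\gamma\le\gamma_0$, with $\gamma_0$ sufficiently small given $\mathcal U$. This holds whenever $h\le\gamma_0T$.

We have $\nabla_uD(u\|\theta)=I(u)(u-\theta)$. Thus $D(\cdot\|\theta)$ is strongly convex on $\mathcal U$ and increases along rays from $\theta$, so it is bounded away from zero outside $\mathcal U$. Also, $0\le\mu(u,\theta)\le C$ for all $u$. For small $\gamma_0$, the function $\Psi$ therefore has a unique maximizer $u^*$, which lies inside $\mathcal U$ and satisfies

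$$u^*-\theta=\gamma R(u^*,\theta),\qquad \Psi(u)\le\Psi(u^*)-c|u-u^*|^2\quad(u\in\mathcal U). \tag{11}$$

Assume first that $V(\theta)>0$, and denote the right side of (4) by $\mathcal V$. Since $hH(\theta)\le N\Psi(u^*)\le Ch$, we have $c\le\mathcal V\le e^{Ch}$. Every valid predictor has expected size between $1-\alpha$ and $n^h$. The claims therefore hold for bounded $h$, and we may assume that $h$ exceeds a large constant.

**Lower bound.** Let $W=\iota_\theta-\log(\mathbb P_{u^*}/\mathbb P_\theta)$, where the likelihood ratio is that of the whole sequence. Put $\Delta=u^*-\theta=O(\gamma)$. By (2),

$$\log(\mathbb P_{u^*}/\mathbb P_\theta)=\langle\Delta,K\rangle-N\{\psi(u^*)-\psi(\theta)\}+O(\gamma),$$

and the last term depends only on the two endpoints. Apply (5) and sum over the endpoints. The bound on the arguments prevents cancellation, so $|\mathbb E_{u^*}e^{sW}|\asymp|e^{h\lambda(s)}|$ on a fixed disc, where

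$$h\lambda(s)=N\{\psi(u^*-s\Delta)-(1-s)\psi(u^*)-s\psi(\theta)\}+h\ell(u^*-s\Delta,sf_\theta).$$

The expression in braces is $O(\gamma^2)$, so $\lambda$ is bounded. Differentiation gives $h\lambda'(0)=N\Psi(u^*)$. Using (11), it also gives

$$h\lambda''(0)=N\Delta^\top I(u^*)\Delta-2h\langle\Delta,\nabla_u\mu(u^*,\theta)\rangle+hv(u^*,\theta)=hv_\gamma(u^*,\theta).$$

For small $\gamma_0$, this is at least $hV(\theta)/2$.

Let $t=N\Psi(u^*)+\zeta\sqrt{hv_\gamma(u^*,\theta)}-L$. For a large constant $L$, Lemma A.4 gives $\mathbb P_{u^*}\{W\le t\}\le1-\alpha-h^{-1/2}$. Any valid predictor has $\mathbb E_{u^*}\phi\ge1-\alpha$. By (10),

$$\mathbb E_\theta|\mathcal C|=\mathbb E_{u^*}[\phi e^W]\ge e^t\big(\mathbb E_{u^*}\phi-\mathbb P_{u^*}\{W\le t\}\big)\ge e^{-L}\mathcal V. \tag{12}$$

**Upper bound within a class.** Now let $\phi$ belong to Algorithm 1. Call a class *near* if $K=N\nabla\psi(u)$ for some $u\in\mathcal U$.

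For a near class and small $\gamma_0$, the right side of (3) is a contraction of the unit ball about $u$. Step 3 selects its fixed point. Subtracting the identity in (11) from (3) gives $|\vartheta-\theta|\le(1+C\gamma)|u-u^*|+C\gamma|\vartheta-\theta|$. Hence

$$|\vartheta-\theta|\le2|u-u^*|. \tag{13}$$

Put $q=h\mu(u,\vartheta)+\zeta\sqrt{hv_\gamma(u,\vartheta)}$. By (7), (8) and Lemma A.4, there is a constant $t_0\ge1$ such that

$$\mathbb P\{\iota_\vartheta\ge q+t\mid S\}\le\alpha-\frac1N-c\min\Big(1,\frac t{\sqrt h}\Big),\qquad t\ge t_0.$$

A candidate with score $q+t$ is included only if more than $\alpha N-1$ of the $N$ sampled scores are at least $q+t$. Only values $t\le Ch$ can occur. For $t\ge t_0$, Hoeffding's inequality therefore gives

$$\phi\le\exp\{-cN\min(1,t^2/h)\}\le e^{-ct/\gamma}\le e^{-2t},$$

provided $\gamma_0$ is small. Consequently, throughout the class,

$$\phi\,e^{\iota_\vartheta}\le Ce^qe^{-|\iota_\vartheta-q|}. \tag{14}$$

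Let $f=f_\theta-f_\vartheta$, so that $\|f\|\le C|\theta-\vartheta|$. The differential of $g$ at $f=0$ is linear in $f$. Thus (7), (8) and Taylor's theorem give

$$\mathbb E[e^{\iota_\theta-\iota_\vartheta}\mid S]\le C\exp\{h\mu(u,\theta)-h\mu(u,\vartheta)+Ch|\vartheta-\theta|^2\}. \tag{15}$$

Let $\widetilde{\mathbb P}$ be the law on $S$ proportional to $e^{\iota_\theta-\iota_\vartheta}$. Under this law, (7) shows that $\iota_\vartheta$ satisfies Lemma A.4 with

$$\lambda(s)=g(u,f+sf_\vartheta,\gamma)-g(u,f,\gamma).$$

Here $\lambda''(0)\ge V(\theta)/2$ by continuity, for small $\mathcal U$ and $\gamma_0$. Hence $\widetilde{\mathbb E}e^{-|\iota_\vartheta-q|}\le C/\sqrt h$. Combining this with (14) and (15) yields

$$\mathbb E[\phi e^{\iota_\theta}\mid S]\le\frac C{\sqrt h}\exp\Big\{h\mu(u,\theta)+\zeta\sqrt{hv_\gamma(u,\vartheta)}+Ch|\vartheta-\theta|^2\Big\}. \tag{16}$$

**Summing over classes.** The function $\sqrt{v_\gamma}$ is Lipschitz near $(\theta,\theta)$, and $\sqrt h\,a\le1+ha^2$. We may therefore replace $v_\gamma(u,\vartheta)$ by $v_\gamma(u^*,\theta)$ in (16), adding at most $C+Ch|u-u^*|^2+Ch|\vartheta-\theta|^2$ to the exponent. Multiply by the bound on $\mathbb P_\theta(S)$ in (7), and use (11). For small $\gamma_0$,

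$$\mathbb P_\theta(S)\,\mathbb E[\phi e^{\iota_\theta}\mid S]\le C\mathcal VN^{-d/2}\exp\{-cN|u-u^*|^2+Ch|\vartheta-\theta|^2\}. \tag{17}$$

By (13), the positive term in this exponent is absorbed by the negative one when $\gamma_0$ is small. Also, $|K-N\nabla\psi(u^*)|\le CN|u-u^*|$, and at most $|\mathcal Z|^2$ classes share a value of $K$. The near classes thus contribute at most

$$C\mathcal VN^{-d/2}\sum_{K\in\mathbb Z^d}e^{-c|K-N\nabla\psi(u^*)|^2/N}\le C\mathcal V.$$

The set $\nabla\psi(\mathcal U)$ is a neighbourhood of $\nabla\psi(\theta)$, and $\mathbb E_\theta e^{\langle t,K\rangle}\le Ce^{N[\psi(\theta+t)-\psi(\theta)]}$ for small real $t$. By Chernoff's bound, the remaining classes have total probability at most $Ce^{-cN}$. They contribute at most $Ce^{Ch-cN}\le C\mathcal V$ to (10). Together with (12), this proves (ii) and (iii) when $V(\theta)>0$.

**The case $V(\theta)=0$.** Write $H=H(\theta)$. With $\mathcal Q$ as in Lemma A.3, put

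$$\chi=\sum_{k\ge1}(\mathcal Q^kf_\theta-H)\in\mathcal B,\qquad \eta(\omega,z)=f_\theta(\omega z)-H+\chi(\omega z)-\chi(\omega).$$

Then $\iota_\theta-hH$ is a sum of the martingale differences $\eta$, plus a bounded term. Moreover, $|\eta(\omega,z)-\eta(\omega',z)|\le C_1\delta^{j(\omega,\omega')}$.

Suppose that $|\eta(\omega,z)|>C_1\delta^j$ for some word $\omega$ of length $j$. Then $|\eta(\omega',z)|$ is bounded away from zero over all words $\omega'$ ending in $\omega$. This pattern occurs at every sufficiently late time with probability bounded below, which forces $V(\theta)>0$.

Therefore $|\eta(\omega,z)|\le C_1\delta^j$ for every word of length $j$, and $\iota_\theta=hH+O(1)$ uniformly over sequences. Summing $e^{-\iota_\theta}$ over the $n^h$ test paths gives $H=\log n$. By (10), every valid predictor has expected size $\asymp n^h$. ∎

## Appendix C. Proofs of the Corollaries

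**Proof of Corollary 3.3.** If $V(\theta)=0$, then $H(\theta)=\log n$ is maximal, so $\sigma^2(\theta)=0$. By (10), both sizes are $\asymp n^h$, and the formula holds.

Suppose that $V=V(\theta)>0$. As before, we may take $h$ large. Lemma A.4 applies to $\iota_\theta$ under $\mathbb P_\theta$. For a large constant $L$, the set $\{\iota_\theta\le hH+\zeta\sqrt{hV}+L\}$ has coverage at least $1-\alpha$. Its expected size is bounded by (10) and the second inequality of Lemma A.4. The argument in (12), with $\theta$ in place of $u^*$, gives a matching lower bound. Thus

$$\mathrm{ORC}(\theta)\asymp h^{-1/2}e^{hH+\zeta\sqrt{hV}}.$$

By Gibbs' inequality, $\mu(\theta,\cdot)$ is minimized at $\theta$. Hence $\nabla H(\theta)=\nabla_u\mu(\theta,\theta)$. Equation (11) now gives $u^*-\theta=\gamma I(\theta)^{-1}\nabla H(\theta)+O(\gamma^2)$, and Taylor expansion yields

$$\Psi(u^*)=\gamma H+\tfrac12\gamma^2\sigma^2(\theta)+O(\gamma^3),\qquad v_\gamma(u^*,\theta)=V+O(\gamma).$$

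Substitute these into (4). The formula follows from $\sqrt h\,\gamma\le1+h\gamma^2$ and $h^2/N=h^2/T+O(h^3/T^2)$.

The function $H$ is analytic. It is nonconstant, since it equals $\log n$ at $\theta=0$ and is smaller for independent nonuniform states. Its gradient therefore vanishes only on a null set. When $\sigma^2(\theta)>0$ and $c$ is small, the term $O(h^3/T^2)$ is at most half the main term. This proves the last assertion. ∎

**Proof of Corollary 3.4.** The count estimates are functions of the class, so the validity proof is unchanged. On a near class, every count differs by $O(1)$ from $N$ times its stationary frequency under $Q_u$. The count estimates therefore correspond to a parameter $\vartheta=u+O(1/N)$, and

$$|\vartheta-\theta|\le|u-u^*|+C\gamma.$$

The derivation of (17) used only that $\vartheta$ is a function of the class and is close to $\theta$. Summing (17) as before gives an additional factor of at most $e^{Ch\gamma^2}\le e^{Ch^3/T^2}$. The case $V(\theta)=0$ is unchanged. ∎

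## Appendix D. Proof of Proposition 4.1

The claim for Algorithm 1 follows from Theorem 3.2 and the expansion in Appendix C. Since the rows of $P$ differ, successive states are dependent, so $H<\mathsf h(p)$.

For the earlier algorithm, fix $0<\varepsilon<1-p$. Consider the candidates that end in state 1 and contain at least $(p+\varepsilon)h$ ones. There are $e^{h\mathsf h(p+\varepsilon)+o(h)}$ of them. The estimates below hold uniformly over these candidates, on an event for the calibration sequence whose probability tends to one.

Since $h=o(T)$, we have $\hat P\to P$. The filter at step $k$ is a row of $\hat P^k$. A test window with a fraction $a$ of ones thus has score $1-pa-(1-p)(1-a)+o(1)$, whose leading term is strictly decreasing in $a$.

The blocks being permuted start with a one and contain no other one. There are $(p+o(1))T$ blocks inside the calibration sequence, with mean length $1/p+o(1)$ and bounded mean squared length. There are at most $h+1$ other blocks. To bound lengths from below, count these others as having length zero.

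Let $j=\lceil(p+\varepsilon/2)h\rceil$. By Chebyshev's inequality for sampling without replacement, the last $j$ blocks of a uniform permutation have total length at least $(1-o(1))j/p>h$, with probability $1-o(1)$. In that case, the permuted test window contains at most $j+1$ ones, so its score exceeds that of the candidate.

Every such candidate therefore has a p-value tending to one and is included. Letting $\varepsilon\downarrow0$ completes the proof. ∎
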